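# Optimal Robust Simplifications of Time Series beyond the Gap Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Telle, Ferri and Håvardstun explain a decision of a Time Series Classifier (TSC) by a piecewise linear simplification that keeps the class and minimizes a weighted sum of error, number of segments and fragility. For a series on $n$ points their algorithm takes time $O(n^3+nq\log n)$, and its guarantee needs a gap in cost between the cheapest and the $q$th cheapest simplification. Let $N$ count the simplifications whose error and segment cost alone is at most the optimum. For any classifier and any fixed $\eta>0$, we find an optimum using at most $N$ robustness evaluations. The remaining expected time on a real RAM is $O(n^{3/2+\eta}+nN)$ for evenly sampled series and $O(n^{8/5+\eta}+nN)$ in general. If error has positive weight, then on almost every series this number of evaluations is optimal among black-box algorithms, up to a factor $O(n^2)$. We also treat classifiers that threshold a sum of given integer features, each bounded by $W$ and reading at most $r$ consecutive values. For fixed $r$ and $\delta>0$, a randomized algorithm then comes within $\delta\gamma$ of the optimum in time polynomial in $n$ and $W$, however large $N$ is. Here $\gamma$ is the weight of fragility. Exact optimization for these classifiers is NP-hard.

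**Keywords**

Time Series, XAI, Simplification, Dynamic Programming, Approximation Schemes

## 1. Introduction

Classifiers for time series assist decisions about heartbeats, traffic and power consumption. Whoever has to trust such a decision faces two obstacles, since the model is opaque and the input curve is itself hard to read. One remedy is to display a curve with a few straight segments that the model treats like the original.

Telle, Ferri and Håvardstun [1] turned this idea into an optimization problem. A simplification pays for its squared error with weight $\alpha$ and for its segments with weight $\beta$, and we call the sum its *cost*. It also pays, with weight $\gamma$, for the probability that a small perturbation changes its class. Their ORS-Algorithm lists the $q$ cheapest simplifications in time $O(n^3+nq\log n)$ and then tests each against the classifier. Their main result [1, Theorem 4] is that this finds the optimum in polynomial time under a *gap condition*: for some polynomial $q$, the first and $q$th costs differ by at least $\gamma$.

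Both the condition and the running time are real limitations. On an ECG200 series with 96 points the condition failed for the chosen values of $\gamma$ even at $q=10^6$ [1, Section 5.2.3]. A later study still uses a cubic algorithm for the case without robustness [2].

In this work we weaken the condition and lower the running time. Let $N$ be the number of simplifications whose cost is at most the optimal objective value. Theorem 5 finds an optimum for any classifier with at most $N$ evaluations. The remaining expected time on a real RAM is $O(n^{3/2+\eta}+nN)$ for evenly sampled series, and $O(n^{8/5+\eta}+nN)$ otherwise. Under the assumptions used in [1], $N$ can be replaced by $q$. Theorem 6 shows that, for $\alpha>0$ and almost every series, a black-box algorithm can manage with polynomially many queries only if $N$ is polynomial.

To go further one must look inside the classifier. The networks used in [1] compute a score by adding features of short windows. For every such classifier with integer features bounded by $W$ and a fixed window length, Theorem 10 gives a randomized approximation scheme that needs no assumption on the costs. For fixed $\delta>0$ it runs in time polynomial in $n$ and $W$, keeps the class exactly, and comes within $\delta\gamma$ of the optimum. An error of this form is already present when fragility is estimated from a fixed number of samples, as in [1]. Theorem 11 shows that removing it is NP-hard.

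After reviewing earlier work and fixing notation, we treat arbitrary classifiers in Section 4 and convolutional ones in Section 5. We end with some open questions.

## 2. Related Work

The best previous bounds we know for robust simplification are those of [1]. In [2], Håvardstun et al. compare its cubic dynamic program with greedy methods and introduce the word *loyalty* for preservation of the class. Constant-time evaluation of segment errors is standard in segmentation [3]. Combined with Eppstein's algorithm for shortest paths [4], it lists the $q$ cheapest simplifications implicitly in time $O(n^2+q\log q)$. We therefore regard quadratic time as the bound to beat.

Our subquadratic algorithm uses random sampling in the manner of Clarkson and Shor [5], with the alternation between the two sides of a problem that is usual in offline range searching. In [6], Agarwal, Ezra and Sharir decompose lower envelopes of trivariate functions. Our functions have four variables when sampling is uneven, and we use their linearity in some variables to reduce to bivariate envelopes. The ranking of solutions follows Lawler [7]. Stopping once a cheap lower bound reaches the best value found, and showing that this saves all avoidable evaluations, is familiar from the multi-step search of Seidl and Kriegel [8].

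Minimizing fragility is related to optimizing a threshold probability. For sums of independent variables, Li and Yuan [9] use compound Poisson approximation and additive signatures, with a relaxed threshold. De [10] keeps the threshold exact for several families of distributions, using anti-concentration among other tools; see also [11]. We borrow signatures and anti-concentration from this line of work. Our summands are dependent, because neighbouring windows share their noise, and we break the dependence with a version of Baker's shifting technique [12]. Lemma 9 is a quantitative form of the classical approximation by accompanying laws [13], proved by Le Cam's operator method [14].

## 3. Standard definitions

A time series $ts$ consists of points $p_t=(x_t,y_t)$ with $x_1<\dots<x_n$. It is *evenly sampled* if the $x_t$ form an arithmetic progression. A binary TSC is a measurable map $h:\mathbb R^n\to\{0,1\}$, applied to the vector of values.

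We work on a real RAM with random sampling, where a semi-algebraic computation of constant size takes constant time. A set or function has *constant complexity* if it is defined by a first-order formula of bounded size over the reals, with real parameters. Put $\psi(y)=\min\{1,y^2\}$. We use three known results.

**Fact A** (lower envelopes [15], [16, Chapters 7 and 8]). *Fix $\eta>0$. Given $\rho$ functions $\mathbb R^2\to\mathbb R$ of constant complexity, one can partition the plane into $O(\rho^{2+\eta})$ cells of constant complexity so that on each cell one fixed function attains the minimum.*

This is the vertical decomposition of the minimization diagram, including its edges and vertices. The functions need not be continuous or in general position.

**Fact B** (nets [17], with quantifier elimination). *Draw $\rho\ge2$ points uniformly and independently from a finite multiset in a fixed dimension. With probability at least $1/2$, every set of a given constant complexity that misses the sample contains an $O(\log\rho/\rho)$ fraction of the points.*

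**Fact C** (Esseen [18]). *Let $Z_1,\dots,Z_m$ be independent real random variables, with independent copies $Z_a'$. Then $\sum_a Z_a$ lies in any given interval of length one with probability at most $C\big(\sum_a \mathbb E\psi(Z_a-Z_a')\big)^{-1/2}$, where $C$ is an absolute constant.*

## 4. An Exact Algorithm for Arbitrary Classifiers

A *simplification* is a set $S=\{i_1<\dots<i_{k+1}\}\subseteq\{1,\dots,n\}$ with $k\geq1$. Consecutive selected points are joined by segments, and the outer segments are extended to $x_1$ and $x_n$. We also write $S$ for the resulting vector of $n$ values. Its *pivots* are the indices $1,i_2,\dots,i_k,n$.

A *perturbation* moves the value at the $a$th pivot by $U_a$ and interpolates linearly. The $U_a$ are independent and uniform on $[-\epsilon,\epsilon]$, for a given $\epsilon>0$. The *fragility* $frag(S)$ is the probability that the perturbation is classified differently from $ts$. We call $S$ *loyal* if $h(S)=h(ts)$. The full set $\{1,\dots,n\}$ is always loyal.

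**Definition 1.** *For $\alpha,\beta,\gamma\ge0$, and with $err(S)$ the squared Euclidean distance between $ts$ and $S$, let*

$$cost(S)=\alpha\, err(S)+\beta k,\qquad total(S)=cost(S)+\gamma\, frag(S).$$

*Let $OPT$ be the minimum of $total(S)$ over loyal $S$. Let $N$ be the number of simplifications, loyal or not, with $cost(S)\le OPT$.*

An *evaluation* of $S$ returns its loyalty and fragility. As in [1], running times exclude the work inside evaluations. Our algorithm works with any $[0,1]$-valued measure in place of $frag$, including the sampled fraction used in [1].

### 4.1. Without robustness: Subquadratic Dynamic Programming

We begin with the structure shared by all transitions of the dynamic program. In a *slope matrix*, each row or column $u$ carries a point $(x_u,y_u)$ and a quadratic $Q_u(s)=a_us^2+b_us+c_u$. Every row point lies strictly to the left of every column point, and the entries are

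$$M(i,j)=Q_i(s_{ij})+Q_j(s_{ij}),\qquad s_{ij}=\frac{y_j-y_i}{x_j-x_i}.$$

The matrix is *regular* if, among the rows and also among the columns, $a_u$ is a given polynomial of degree at most three in $x_u$. Put $d=3$ for regular matrices and $d=4$ otherwise, and let $\kappa=2d/(d+1)$. Thus $\kappa$ is $3/2$ or $8/5$. Replacing $x$ by $-x$ and $s$ by $-s$ exchanges the roles of rows and columns.

**Lemma 1.** *For each $\eta>0$ there is $C\ge2$ such that the following holds for every constant integer $\rho\ge2$. Take a slope matrix with at most $a$ rows, at most $b$ columns, and $K$ negative entries. In expected time $O(a+b+K)$ we can report some negative entries and produce at most $C\rho^{d+\eta}$ submatrices containing all the others. Each submatrix has at most $Ca\log\rho/\rho$ rows and $\lceil b/\rho^d\rceil$ columns, and each entry belongs to at most eight submatrices.*

**Proof 1.** Describe a column by its point $p$ and a vector $w\in\mathbb R^{d-1}$. This vector is $(b_j,c_j)$ in the regular case and $(a_j,b_j,c_j)$ otherwise. The entry in row $i$ is then a function $g_i(p,w)$ of constant complexity, which is affine in $w$.

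Choose $Z>0$ so that the cube $[-Z,Z]^{d-1}$ contains all column vectors. Draw a sample $R$ of $\rho$ rows. For $p$ to the right of all row points, let $P(p)$ be the polytope cut from the cube by the inequalities $g_k(p,\cdot)\ge0$, $k\in R$.

*The cells.* A *frame* consists of a sign and $d-2$ of the inequalities defining $P(p)$, those of the cube included. Where their normals are independent, the corresponding equalities define a line $o(p)+t\,u(p)$. Here $o(p)$ is the point nearest the origin, and $u(p)$ is the unit direction whose first nonzero coordinate has the chosen sign. Points of the cube on this line have $|t|<2Z$. For each row $i$ define

$$\tau_i(p)=\inf\{t\in[-2Z,2Z]:\ g_i(p,o(p)+t'u(p))<0\text{ for all }t'\ge t\}.$$

Set $\tau_i(p)=2Z$ if this set is empty or the line is undefined. These functions have constant complexity, independently of $\rho$.

Apply Fact A to $\{\tau_k:k\in R\}$ for each of the $O(\rho^{d-2})$ frames. This gives $O(\rho^{d+\eta})$ cells. For a cell $\Delta$ on which $\tau_k$ is minimal, let

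$$I_\Delta=\{i:\ \tau_i(p)<\tau_k(p)\text{ for some }p\in\Delta\}.$$

This set misses $R$, and it is defined by a condition of constant complexity on the five numbers describing a row. By Fact B, with probability at least $1/2$ all $I_\Delta$ have size at most $Ca\log\rho/\rho$. We redraw $R$ until this holds, spending $O(a)$ time per attempt.

*Columns outside their polytope.* If column $j$ has a negative entry in a row of $R$, scan the column and report its negative entries. Suppose it has $K_j$ of them among $a'$ rows. It is scanned with probability at most $2\rho K_j/a'$, where the factor 2 accounts for the redrawing. All scans thus take expected time $O(K)$.

*The other columns.* Such a column $(p,w)$ has $w\in P(p)$, so $w$ is a convex combination of at most $d$ vertices of $P(p)$. For each of these vertices choose $d-2$ independent tight inequalities. For both signs, assign the column to the cell of that frame containing $p$. This makes at most $2d\le8$ assignments.

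Suppose $g_i(p,w)<0$. Then $g_i(p,v)<0$ at one of the chosen vertices $v$. For one of the two signs, $g_i$ is non-increasing along the line chosen for $v$. Write $v=o(p)+t\,u(p)$ in that frame. By continuity along the line, $\tau_i(p)<t$. Since $v\in P(p)$, we have $\tau_k(p)\ge t$ for all $k\in R$. Hence $i\in I_\Delta$ for a cell $\Delta$ to which the column was assigned.

Finally, split the columns assigned to each $\Delta$ into as few groups of size at most $\lceil b/\rho^d\rceil$ as possible, and pair each group with $I_\Delta$. The number of groups exceeds the number of cells by at most $8\rho^d$. □

**Lemma 2.** *Fix $\eta>0$. In a slope matrix with at most $m$ rows and $m$ columns, the two smallest entries of every row can be found in expected time $O(m^{\kappa+\eta})$.*

**Proof 2.** We first show how to report all $K$ negative entries, with repetitions allowed. Put $\lambda=\rho^{d+1}/(2C\log\rho)$. Since $(d+1)(\kappa+\eta)>2d+2\eta$, we can fix $\rho$ so large that $C^2\rho^{2d+2\eta}\le\lambda^{\kappa+\eta}$ and $64\le\lambda^\eta$.

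If $m<\rho^{d+1}$, inspect all entries. Otherwise apply Lemma 1, and apply it again to each submatrix with rows and columns exchanged. We obtain at most $\lambda^{\kappa+\eta}$ submatrices with both sides at most $m/\lambda$, and each entry lies in at most $\lambda^\eta$ of them. Recurse on these. Level $t$ takes expected time $O(\lambda^{t(\kappa+\eta)}m/\lambda^t+\lambda^{t\eta}K)$, and $\lambda^t\le m$ at every level. The sum is $O(m^{\kappa+\eta}+Km^\eta)$.

We now find the smallest entries. Let $b$ be the number of columns, and inspect all entries if $b\le4$. Otherwise solve the problem recursively on a uniformly random set of $\lceil b/2\rceil$ columns. Subtract the second smallest value found in row $i$ from $c_i$, and report the negative entries of the whole matrix. These entries, together with the two already known in each row, contain the answer.

Break ties by column index. In any row, the second smallest sampled entry has expected rank $2(b+1)/(\lceil b/2\rceil+1)\le4$, so $\mathbb EK\le4m$. There are $O(\log m)$ rounds, and this factor is absorbed by starting from a smaller $\eta$. □

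We encode simplifications as paths in an acyclic *segment graph*. Its vertices are $start$, $end$, the $f_i$ for $1\le i<n$, and the $v_i$ for $1<i<n$. Vertex $f_i$ says that $p_i$ is the first selected point, and $v_i$ says that it is an inner one. There is an edge of weight zero from $start$ to each $f_i$.

For every $j>i$, both $f_i$ and $v_i$ have an edge labelled $j$ to $end$, and one to $v_j$ if $j<n$. With $\ell_{ij}$ the line through $p_i$ and $p_j$, such an edge has weight

$$\beta+\alpha\sum_{t=a}^{b}\big(y_t-\ell_{ij}(x_t)\big)^2.$$

Here $a=1$ if the tail is $f_i$ and $a=i$ otherwise, while $b=n$ if the head is $end$ and $b=j$ otherwise.

Paths from $start$ to $end$ correspond bijectively to simplifications. Their weights are the costs, since selected points have zero error. The graph is never stored, as prefix sums of $x_t,y_t,x_t^2,x_ty_t,y_t^2$ give any weight in constant time. Let $D(v)$ be the distance from $v$ to $end$. The *value* of an edge is its weight plus $D$ of its head.

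**Theorem 3.** *Fix $\eta>0$. Let $\kappa=3/2$ if $ts$ is evenly sampled and $\kappa=8/5$ otherwise. In expected time $O(n^{\kappa+\eta})$ we can compute $D(v)$ and the two outgoing edges of least value, as far as they exist, at every vertex $v$. In particular we obtain a simplification of minimum cost.*

**Proof 3.** We recurse on index intervals $[l,l']$, starting with $[1,n]$, and keep the two best edges seen at each vertex. On entry, all edges with tail index in $[l,l']$ and label above $l'$ have been accounted for. If $l=l'$, the vertices of index $l$ are therefore finished. Otherwise let $m$ be the midpoint. We recurse on $[m+1,l']$, account for the edges with $l\le i\le m<j\le l'$, and recurse on $[l,m]$.

In the middle step, $D$ is known at all heads. Fix one of the four combinations of tail type and head type. The edge values then form a slope matrix with

$$Q_i(s)=\alpha\sum_{t=a}^{m}\big(y_t-y_i-s(x_t-x_i)\big)^2,$$

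$$Q_j(s)=\alpha\sum_{t=m+1}^{b}\big(y_t-y_j-s(x_t-x_j)\big)^2+\beta+D(\text{head}).$$

The coefficients come from the prefix sums. For even sampling, the formula for a sum of consecutive squares shows that the matrix is regular. Lemma 2 gives the recurrence $T(n)=2T(n/2)+O(n^{\kappa+\eta})$, which proves the bound. The edges leaving $start$ are scanned last. □

### 4.2. With robustness: Ranking on Demand

**Lemma 4.** *After the computation of Theorem 3, the simplifications can be listed as $S_1,S_2,\dots$ by non-decreasing cost, in amortized time $O(n)$ each.*

**Proof 4.** Order the edges leaving $v$ by value, as $e_{v,1},e_{v,2},\dots$. The first two are known. Each further one can be found when needed in time $O(n)$, since outdegrees are at most $2n$.

For a path $\pi$ from $start$ to $v$, let the *class* $(\pi,l)$ contain the complete paths that begin with $\pi$ and continue with some $e_{v,l'}$, $l'\ge l$. A cheapest member takes $e_{v,l}$ and thereafter the first edge at every vertex. Its cost, the *key* of the class, is the weight of $\pi$ plus the value of $e_{v,l}$.

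Keep a partition of the unlisted paths into nonempty classes in a Fibonacci heap, beginning with $(start,1)$. Extract a class $(\pi,l)$ of least key and list the cheapest member just described. The rest of the class is the disjoint union of $(\pi,l+1)$ and the classes $(\pi',2)$, where $\pi'$ ranges over the proper prefixes of the listed path that are longer than $\pi$.

Prefixes are stored as pointers into listed paths. Each step needs at most one scan of outgoing edges, $O(n)$ constant-time insertions, and one extraction. The heap holds at most $2^n$ classes, so an extraction takes amortized time $O(n)$. □

The algorithm evaluates $S_1,S_2,\dots$ in turn and remembers the loyal simplification of least total. It stops when the next cost is at least that total, or when the list ends. Pseudo code is in the Appendix.

**Theorem 5.** *Fix $\eta>0$. For every time series, every binary TSC and all $\alpha,\beta,\gamma\ge0$, the algorithm returns a loyal simplification of total $OPT$. It makes at most $N$ evaluations, and its remaining expected time is*

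$$O(n^{3/2+\eta}+nN)\ \text{ for evenly sampled series},\qquad O(n^{8/5+\eta}+nN)\ \text{ in general}.$$

*If $S_1$ is loyal and $cost(S_q)-cost(S_1)\ge\gamma$, then $N$ can be replaced by $q$ in these bounds.*

**Proof 5.** When the algorithm stops, every unevaluated $S$ has $total(S)\ge cost(S)$, which is at least the best total found. So the answer is optimal.

Any $S$ with $cost(S)>OPT$ is listed after an optimal simplification, so the algorithm stops without evaluating it. This gives the bound $N$. Under the last assumption, the best total after one evaluation is at most $cost(S_1)+\gamma\le cost(S_q)$, so at most $q$ evaluations are made. The running times follow from Theorem 3 and Lemma 4. □

The gap condition can fail badly while $N$ is small. For example, if the cheapest simplification is unique, loyal and has fragility zero, then $N=1$ for every $\gamma$. For large $\gamma$, no $q$ satisfies the gap condition.

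### 4.3. The dependence on $N$ is necessary

Call $ts$ *generic* if no three of its points are collinear and simplifications with different pivot sets have different costs. For $\alpha>0$ and fixed times, almost every $y\in\mathbb R^n$ is generic. Indeed, $err(S)$ is a quadratic form in $y$ that vanishes exactly when $y$ is linear between consecutive pivots. Different pivot sets therefore give different forms, and the difference of the costs is a nonzero polynomial.

A *black-box algorithm* learns about $h$ only through *queries*. Each query either classifies an arbitrary vector or evaluates a simplification.

**Theorem 6.** *Fix $\alpha,\beta,\gamma$ and a generic $ts$. Suppose a black-box algorithm returns an optimal loyal simplification with probability at least $2/3$ for every classifier. Then for every classifier $h$, with its own value of $N$, it makes at least $2N/(3n^2)-2$ queries in expectation.*

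**Proof 6.** At most $n^2$ simplifications share a pivot set, and at most one pivot set has a simplification of cost exactly $OPT$. Hence at least $N/n^2-1$ pivot sets $P$ have a simplification $S_P$ with $cost(S_P)<OPT$.

Say that a vector *bends* at $t$ if its points at $t-1,t,t+1$ are not collinear. Let $Z_P$ be the set of vectors that bend exactly at the inner pivots of $P$. These sets are pairwise disjoint. A simplification with pivot set $P$ lies in $Z_P$, and almost surely so does its perturbation.

Let $h_P$ equal $h(ts)$ on $Z_P$ and agree with $h$ elsewhere. Under $h_P$, the simplification $S_P$ is loyal with fragility zero, so its total is below $OPT$. Simplifications with other pivot sets keep their loyalty and fragility. Thus every optimum for $h_P$ has pivot set $P$.

A run *touches* $P$ if it classifies a vector of $Z_P$, or evaluates or returns a simplification with pivot set $P$. A run on $h$ that does not touch $P$ is, with the same random choices, a failing run on $h_P$. So each of our pivot sets is touched with probability at least $2/3$. Each query touches at most one pivot set, and so does the output. The expected number of queries is therefore at least $\frac23(N/n^2-1)-1$. □

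The proof in [1] compares the returned simplification with $S_1$, and so tacitly assumes that $S_1$ is loyal. Theorem 6 shows that some such assumption is needed. Take $\gamma=0$, so that the gap condition is trivial. Take $\beta=1$ and a generic series, with $\alpha>0$ so small that the full set is the most costly simplification. If $ts$ is alone in its class, then $N=2^n-n-1$.

## 5. An Approximation Scheme for Convolutional Classifiers

**Definition 2.** *A TSC is $(r,W)$-local if it outputs 1 exactly when $F(z)=\sum_{t=1}^n\phi_t(z)\ge0$. Here each feature $\phi_t$ is measurable, takes integer values in $[-W,W]$, and depends on a known window of at most $r$ consecutive entries of $z$. We assume that each feature can be computed in polynomial time.*

A convolutional network with global average pooling and a linear output layer has this form once each time step's contribution to the score is stored as a bounded fixed-point number. The architecture of [19], used in [1], has $r=14$. We need no continuity of the features. Replacing $F$ by $-1-F$ if necessary, which raises $W$ by at most one, we assume $F(ts)\ge0$.

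Let $e_1,\dots,e_k$ be the labelled edges on the path of $S$. Let segment $a$ own the time steps from pivot $a$ up to but excluding pivot $a+1$, and give step $n$ to the last segment. The perturbed values on segment $a$ are determined by $e_a$, $U_a$ and $U_{a+1}$. Grouping features by the segment where their window starts, we write the perturbed score as

$$F_S(U)=\sum_{a=1}^kG_a(U_a,\dots,U_{a+r}),\tag{1}$$

where the function $G_a$ is determined by $e_a,\dots,e_{a+r-1}$. Out of range, $G_a$ is zero, $e_a$ is a blank symbol and $U_a$ is an unused independent variable. We have $frag(S)=\Pr[F_S\le-1]$.

The plan is to summarize the distribution of (1) by a constant number of sums along the path, which a dynamic program can track. Fix $0<\delta<1$ and put

$$\Lambda_0=4(2r+1)/\delta^2,\qquad B=\lceil10r^2\Lambda_0/\delta\rceil,\qquad \Lambda_1=10B\Lambda_0+1.$$

All constants hidden in $O(\delta)$ below are absolute.

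### 5.1. Choosing a scale

Let $U^{(a)}$ be $U$ with coordinate $a$ redrawn, and put

$$\lambda_a(\sigma)=\mathbb E\,\psi\big((F_S(U)-F_S(U^{(a)}))/\sigma\big),\qquad\Lambda(\sigma)=\sum_a\lambda_a(\sigma).$$

**Lemma 7.** *For every $S$ there is a power of two $\sigma\in[1/8,\,4n^2W]$ with $\Lambda(\sigma)\le\Lambda_0$ and $\Pr[-1<F_S\le-1+4\sigma]=O(\delta)$.*

**Proof 7.** Take the least power of two $\sigma\ge1/8$ with $\Lambda(\sigma)\le\Lambda_0$. It is in the stated range because $\Lambda(\sigma)\le n(2nW/\sigma)^2$. If $\sigma=1/8$, the interval contains no integer and we are done.

Otherwise $\Lambda(\sigma)\ge\Lambda(\sigma/2)/4>\Lambda_0/4$. So some residue class $J$ modulo $2r+1$ has $\sum_{a\in J}\lambda_a(\sigma)>\delta^{-2}$. Condition on the coordinates outside $J$. No term of (1) reads two coordinates of $J$. Hence $F_S/\sigma$ becomes a constant plus a sum of independent variables $Z_a$, $a\in J$, where $Z_a$ collects the terms reading $U_a$.

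Let $V_a\in[0,1]$ be the conditional expectation of $\psi(Z_a-Z'_a)$, with $Z'_a$ a conditionally independent copy. It has mean $\lambda_a(\sigma)$ and depends only on coordinates within distance $r$ of $a$. The $V_a$ are therefore independent, and the variance of their sum is at most its mean. By Chebyshev's inequality, $\sum_a V_a\ge\delta^{-2}/2$ except with probability at most $4\delta^2$. When this holds, Fact C applied to four unit intervals bounds the conditional probability by $O(\delta)$. □

### 5.2. Breaking the dependence

For a finitely supported random variable $X$, define its *spread* as $sp(X)=\min_\mu\mathbb E\psi(X-\mu)$. Let its *centre* $\mu(X)$ be the least minimizer in the convex hull of the support. Both can be computed from the distribution, since the function to be minimized is piecewise quadratic. The *centred* variable $Y=X-\mu(X)$ satisfies

$$\mathbb E[Y;\,|Y|\le1]=0.\tag{2}$$

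Indeed, $\mathbb E[(Y-t)^2;|Y|\le1]+\Pr[|Y|>1]$ is at least $\mathbb E\psi(Y-t)$, with equality at $t=0$. So it is minimized at $t=0$, and differentiating gives (2).

For independent $X_b$, apply a union bound to the events $|Y_b|>1$ and Chebyshev's inequality to the variables $Y_b\mathbf 1_{|Y_b|\le1}$. This gives

$$\Pr\Big[\,\Big|\sum_bX_b-\sum_b\mu(X_b)\Big|>1\Big]\le\sum_bsp(X_b).\tag{3}$$

Draw an offset $o$ uniformly from $\{0,\dots,B-1\}$. For $0\le b\le n$, *block* $b$ consists of the $B$ positions starting at $bB-o$. Its first $r$ positions form its *separator*. Draw also an independent copy $u$ of $U$, and regard $o$ and $u$ as fixed.

To *freeze* a position $a$ means to replace $U_a$ by $u_a$. Let $\bar U$ be $U$ with all separators frozen, and let $\bar U^b$ be $U$ with only separator $b$ frozen. Define

$$X_b=\frac1\sigma\sum_{a\in\text{block }b}G_a(\bar U),\qquad R_b=\frac1\sigma\big(F_S(U)-F_S(\bar U^b)\big).$$

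Since $B\ge3r$, no $G_a$ reads two separators. Therefore

$$F_S(U)/\sigma=\sum_bX_b+\sum_bR_b.\tag{4}$$

Each $X_b$ depends only on the unfrozen coordinates of block $b$, so the $X_b$ are independent. Each $R_b$ depends only on the $3r$ coordinates within distance $r$ of separator $b$, so the $R_b$ are independent. We do not need independence between the two families.

The *context* of block $b$ is the sequence of the $B+2r$ symbols $e_a$ with $a$ within distance $r$ of the block. Together with $b$, it determines the distributions of $\sigma X_b$ and $\sigma R_b$.

**Lemma 8.** *Fix $S$ and $\sigma$ with $\Lambda(\sigma)\le\Lambda_0$. With probability at least $0.8$ over $o$ and $u$, we have $\sum_bsp(R_b)\le\delta$ and $\sum_bsp(X_b)\le\Lambda_1-1$.*

**Proof 8.** We have $\psi(y_1+\dots+y_m)\le m\sum_i\psi(y_i)$. Redraw a set $T$ of coordinates one at a time. It follows that the resulting change in $F_S/\sigma$ has expected $\psi$-value at most $|T|\sum_{a\in T}\lambda_a(\sigma)$.

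When $u$ is random, freezing a separator amounts to redrawing it. Also $sp(R_b)\le\mathbb E\psi(R_b)$, and each pivot position lies in a separator with probability $r/B$. Hence $\sum_bsp(R_b)$ has expectation at most $r^2\Lambda_0/B\le\delta/10$.

Similarly $sp(X_b)\le\mathbb E\psi(X_b-X'_b)$ for an independent copy $X'_b$. This difference is the change in $F_S(\bar U)/\sigma$ when the unfrozen part of block $b$ is redrawn. For random $u$, the vector $\bar U$ is distributed as $U$. So $\sum_bsp(X_b)$ has expectation at most $B\Lambda_0$. Two applications of Markov's inequality finish the proof. □

### 5.3. Dynamic Programming with Signatures

**Lemma 9.** *Let $(Y_b)$ be a finite family of independent, finitely supported variables satisfying (2). Put $s_b=\mathbb E\psi(Y_b)$ and $\Gamma(z)=\sum_b\mathbb E[\psi(Y_b);Y_b\le z]$. Define $s_b'$ and $\Gamma'$ likewise for a second such family $(Y_b')$. For every $t$, with an absolute implied constant,*

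$$\Pr\Big[\sum Y_b\le t\Big]\le\Pr\Big[\sum Y'_b\le t+1\Big]+O\Big(\sum s_b^2+\sum s_b'^2+\sup_z|\Gamma(z)-\Gamma'(z)|\Big).$$

**Proof 9.** Fix a smooth non-increasing $g$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. All norms are supremum norms. Define the operator $A_bf(x)=\mathbb Ef(x+Y_b)-f(x)$, and $A'_b$ likewise. By (2) and Taylor's formula, $A_bf(x)=\mathbb E[\psi(Y_b)H_{f,x}(Y_b)]$, where

$$H_{f,x}(y)=\begin{cases}f(x+y)-f(x),&|y|>1,\\ \int_0^1(1-\theta)f''(x+\theta y)\,d\theta,&|y|\le1.\end{cases}$$

Thus $\|A_bf\|\le2s_b(\|f\|+\|f''\|)$. As $A_b$ commutes with differentiation, $\|A_b^2g\|=O(s_b^2)$.

The operators $I+A_b$ and $e^{\theta A_b}=e^{-\theta}e^{\theta(I+A_b)}$, $\theta\ge0$, are convolutions with probability measures. So they commute and are contractions. Taylor's formula gives $\|e^{A_b}g-(I+A_b)g\|\le\|A_b^2g\|/2$. Put $A=\sum A_b$ and replace the factors one at a time, to obtain

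$$\Big\|\prod_b(I+A_b)g-e^{A}g\Big\|=O\Big(\sum s_b^2\Big).$$

The same holds for the second family, with $A'=\sum A_b'$.

Next, $e^A-e^{A'}=\int_0^1e^{\theta A}e^{(1-\theta)A'}(A-A')\,d\theta$, so $\|e^Ag-e^{A'}g\|\le\|(A-A')g\|$. We have $(A-A')g(x)=\int H_{g,x}\,d(\Gamma-\Gamma')$. The function $H_{g,x}$ is bounded, monotone on each outer ray, and Lipschitz on $[-1,1]$, all uniformly in $x$. Its total variation is therefore $O(1)$, and summation by parts gives $\|(A-A')g\|=O(\sup|\Gamma-\Gamma'|)$.

Evaluating at $x=-t$, we find that $\mathbb Eg(\sum Y_b-t)$ and $\mathbb Eg(\sum Y_b'-t)$ differ by at most the stated error. The former is at least $\Pr[\sum Y_b\le t]$, and the latter is at most $\Pr[\sum Y_b'\le t+1]$. □

**Theorem 10.** *Fix $r$ and $\delta>0$. There is a randomized algorithm that takes any time series, any $\alpha,\beta,\gamma\ge0$ and $\epsilon>0$, and the features of an $(r,W)$-local TSC, and returns a loyal simplification $S$ in time polynomial in $n$ and $W$. With probability at least $2/3$,*

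$$total(S)\le OPT+\delta\gamma.$$

**Proof 10.** We obtain error $O(\delta)\gamma$, which suffices after rescaling $\delta$. The algorithm has three stages.

**Stage 1.** Draw $o$ and $u$. There are $n^{O(B)}$ pairs of a block and a context. For each pair, sample the integers $\sigma X_b,\sigma R_b\in[-2nW,2nW]$, which do not depend on $\sigma$. By Hoeffding's inequality, polynomially many samples make all empirical distributions accurate to $\delta/(n+1)$ in total variation, with probability at least $0.95$. Given $\sigma$ and $S$, let $\hat X_b,\hat R_b$ be independent variables with these empirical distributions, divided by $\sigma$. Put $\hat Y_b=\hat X_b-\mu(\hat X_b)$.

**Stage 2.** A *guess* consists of a scale $\sigma$ in the range of Lemma 7, a set $\mathcal H$ of at most $\Lambda_1^2/\delta$ blocks, and a set $\mathcal Z$ of at most $\Lambda_1/\delta$ numbers. The numbers are taken from the supports of the $\hat Y_b$, over all blocks and contexts. There are polynomially many guesses, and we try them all. Put

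$$\Gamma(z)=\sum_{b\notin\mathcal H}\mathbb E[\psi(\hat Y_b);\hat Y_b\le z],\qquad m=\sum_b\big(\mu(\hat X_b)+\mu(\hat R_b)\big).$$

The *signature* of $S$ consists of

1. the unperturbed score $F_S(0)$ and the contexts of the blocks in $\mathcal H$;
2. the sums $m$, $\sum_bsp(\hat R_b)$ and $\sum_{b\notin\mathcal H}sp(\hat X_b)^2$;
3. the sum $\Gamma(\infty)$, and for each $z\in\mathcal Z$ the sum $\Gamma(z)$ and the left limit $\Gamma(z-)$.

In items 2 and 3, each block's term is rounded down to a multiple of $\delta/(n+1)$ before adding. A signature has a constant number of coordinates, each with polynomially many possible values.

For every attainable signature we find a cheapest simplification by dynamic programming. The path is built edge by edge and padded with blanks. A state holds the position, the last $B+2r$ symbols and the partial signature. The terms of a block are added as soon as its context is complete. All later contributions depend only on the state and the remaining symbols, so it is enough to keep a cheapest prefix for each state.

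**Stage 3.** Keep the loyal simplifications found, and add the full set. Estimate all their fragilities to within $\delta$ by fresh sampling, with overall success probability at least $0.95$. Return the one of least estimated total.

For the analysis, fix an optimal $S^*$, mark its quantities by a star, and let $\sigma$ be its scale from Lemma 7. With probability at least $0.7$, Lemma 8 holds for $S^*$ and both sampling steps succeed. Assume this. Since $0\le\psi\le1$, we get $\sum sp(\hat R_b^*)\le2\delta$ and $\sum sp(\hat X_b^*)\le\Lambda_1$.

Consider the guess with this $\sigma$ and with $\mathcal H=\{b:sp(\hat X_b^*)>\delta/\Lambda_1\}$. Let $\mathcal Z$ consist of the points $\min\{z:\Gamma^*(z)\ge l\delta\}$ for integers $1\le l\le\Gamma^*(\infty)/\delta$. Both sets have the allowed sizes, and $\sum_{b\notin\mathcal H}sp(\hat X_b^*)^2\le\delta$.

Let $S$ be the simplification found for the signature of $S^*$. Then $cost(S)\le cost(S^*)$, and $S$ is loyal by item 1. Each unrounded sum in items 2 and 3 is within $\delta$ of its starred version. In particular $\sum sp(\hat R_b)\le3\delta$ and $\sum_{b\notin\mathcal H}sp(\hat X_b)^2\le2\delta$.

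On each interval of $\mathbb R\setminus\mathcal Z$, the function $\Gamma^*$ increases by at most $\delta$. Since $\Gamma$ is non-decreasing, item 3 gives $\sup|\Gamma-\Gamma^*|\le2\delta$. Apply Lemma 9 to the blocks outside $\mathcal H$. The blocks in $\mathcal H$ have identical distributions for $S$ and $S^*$, so we may add them on both sides. With $Y=\sum_b\hat Y_b$ and $|m-m^*|\le1$, we obtain for all $t$

$$\Pr[Y+m\le t]\le\Pr[Y^*+m^*\le t+2]+O(\delta).\tag{5}$$

The distributions of $\sum X_b$ and $\sum R_b$ are within $\delta$ in total variation of their hatted versions. By (3), $\sum R_b$ is thus within 1 of $\sum\mu(\hat R_b)$ except with probability $O(\delta)$. Now (4) gives, for all $t$,

$$\Pr[F_S/\sigma\le t-1]-O(\delta)\le\Pr[Y+m\le t]\le\Pr[F_S/\sigma\le t+1]+O(\delta),\tag{6}$$

and the same holds for $S^*$. Use (6) for $S$ at $t=1-1/\sigma$, then (5), then (6) for $S^*$, and finally Lemma 7:

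$$frag(S)=\Pr[F_S\le-1]\le\Pr[F_{S^*}\le-1+4\sigma]+O(\delta)\le frag(S^*)+O(\delta).$$

So $total(S)\le OPT+O(\delta)\gamma$. Stage 3 loses at most a further $2\delta\gamma$. □

### 5.4. The additive error is necessary

**Theorem 11.** *For $(2,W)$-local classifiers with $W$ polynomial in $n$ and explicitly given step functions as features, finding an optimal loyal simplification is NP-hard. This remains true if an additive error of $\gamma/n^c$ is allowed, for a suitable constant $c$.*

**Proof 11.** We reduce from Max-Cut on a simple graph with vertices $1,\dots,m$, $m\ge3$, and edges numbered $1,\dots,E$. Put $V=5E+1$ and $T=3V$. Take $n=2m+1$, $p_t=(t,t^2)$, $\epsilon=1/4$, $\alpha=\beta=0$ and $\gamma=1$.

At an unselected index $t$, a simplification differs from $t^2$ by a nonzero integer $(t-i)(t-j)$, up to sign. So $t$ is selected exactly when $|z_t-t^2|<1/2$, with or without perturbation, and a feature can test this. Let $\xi_i=1$ if $2i$ is selected and $\xi_i=-1$ otherwise.

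Define functions $w_i$ on the integers of $[-V,V]$. For edge number $l$, joining $i<j$, give $w_i$ the pattern $(1,-2,1)$ centred at $5l$, and give $w_j$ the pattern $(-1,2,-1)$ centred at $-5l$. All other values are zero.

For odd $t$, let $\phi_t$ be 0 if $t$ is selected and $-2Tm$ otherwise. Subtract a further $2T$ from $\phi_1$. The feature $\phi_{2i}$ reads $\xi_i$ and the shift $z_{2i-1}-(2i-1)^2$. It equals $2T$ if the shift is zero, and 0 if the shift lies outside $[-\epsilon,\epsilon]$. Otherwise it is a step function with rational breakpoints, which under a uniform shift behaves as follows. With probability $1-1/m$ it is zero. With probability $1/m$ it *jumps* to $T+J_i$, where

$$\Pr[J_i=v]=\frac{1+\xi_iw_i(v)/2}{2V+1},\qquad -V\le v\le V.$$

The loyal simplifications are exactly those containing all odd indices, so they correspond to the vectors $\xi\in\{\pm1\}^m$. For these, the perturbed even features are independent. Almost surely, the score is negative with at most one jump and nonnegative with at least three. With exactly two jumps, at $i$ and $j$, it is nonnegative if and only if $J_i+J_j\ge0$.

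Expand $\Pr[J_i+J_j\ge0]$ in $\xi_i$ and $\xi_j$. The linear terms vanish because $\sum_vw_i(v)(V+v+1)=0$. The coefficient of $\xi_i\xi_j$ is

$$\frac1{4(2V+1)^2}\sum_{v+v'\ge0}w_i(v)w_j(v').$$

Two patterns convolve to $\pm(1,-4,6,-4,1)$, centred at a multiple of 5. They contribute zero unless this centre is 0. In that case they come from the same edge and contribute $-3$. Therefore

$$frag=\text{const}+\frac{3(1-1/m)^{m-2}}{4m^2(2V+1)^2}\sum_{\text{edges }ij}\xi_i\xi_j.$$

The coefficient is positive and at least inverse polynomial in $n$. The minimizers are the maximum cuts, and every other cut is worse by at least twice the coefficient. □

## 6. Conclusions and Future Work

We have replaced the gap condition of [1] by the requirement that $N$ be polynomial, which is necessary for black-box algorithms on generic series. The cubic term in the running time drops to $O(n^{3/2+\eta})$ for even sampling and $O(n^{8/5+\eta})$ otherwise, in expectation on a real RAM. For local classifiers with a fixed window length and polynomially bounded integer features, any fixed additive accuracy in the fragility term can be reached in randomized polynomial time, with no condition on the costs.

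These results are asymptotic, and we have not implemented the algorithms. In particular, the degree of the polynomial in Theorem 10 grows polynomially with $r/\delta$ and is far too large for practice. It would be useful to know whether smoothness of the features allows a degree independent of $\delta$. We also leave open whether the exponents $3/2$ and $8/5$ can be lowered, and what can be done for classifiers whose kernels span the whole series.

## 7. Appendix

### 7.1. Pseudo code for the exact algorithm

```
Compute D(v) and the two best edges at every vertex    (Theorem 3)
H := Fibonacci heap holding the class (start, 1)
best := infinity
while H is not empty and its least key is less than best do
    (pi, l) := extract-min(H)
    S := the cheapest member of (pi, l)                (Lemma 4)
    Evaluate S
    if S is loyal and total(S) < best then
        best := total(S);  answer := S
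    end if
    Insert (pi, l+1) into H, if nonempty
    for each proper prefix pi' of S longer than pi do
        Insert (pi', 2) into H, if nonempty
    end for
end while
return answer
```
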